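\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{indentfirst}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cn}{{\circ}}
\newcommand{\Val}{\mathbf{Val}}
\newcommand{\Fm}{\mathcal{L}_\Sigma}

\title{A short completeness proof for the\\ Logics of Controlled Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This article gives a short, self-contained proof that each logic L$_n^k$ ($n,k\geq 0$) in Coniglio and Ongaratto's hierarchy is sound and complete for its three-valued RNmatrix, with arbitrary sets of premises. The proof combines the completeness of classical positive logic with one observation about the Nmatrix for Cbr: at the first $j\geq 1$ for which $\cn^j\alpha$ and $\cn^j\neg\alpha$ receive different values, these values are $T$ and $t$. No derivation from the axioms for negation or consistency is needed. The same observation gives their Fixed Point Theorem, by which the hierarchy stops growing at $k=n+1$. Finally, we show that it does not stop earlier.

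\medskip
\noindent\textbf{Keywords:} Logics of Formal Inconsistency, controlled consistency, RNmatrices, completeness.
\end{abstract}

\section{Introduction}

In a Logic of Formal Inconsistency (LFI), a contradiction $\alpha,\neg\alpha$ need not entail everything, but it does so in the presence of $\cn\alpha$, the statement that $\alpha$ is consistent \cite{CM02,CC16}. Such statements may be contradictory in their turn. The logic mbCciw permits this at every depth, and mbCci never permits it. Following the example of da Costa's systems C$_n$ \cite{dC74}, Coniglio and Ongaratto \cite{CO26} introduced the Logics of Controlled Consistency L$_n^k$ to cover the intermediate positions. The index $n$ bounds the depth at which consistency statements can be contradictory, while $k$ measures the strength of negation.

Their main general result is that L$_n^k$ is sound and complete for a three-valued restricted non-deterministic matrix (RNmatrix) $\mathcal{R}_n^k$ \cite[Theorems 22--27]{CO26}. Their proof, the only one we know of, takes the canonical valuation for mbCciw from the literature, together with a definable classical negation $\sim$ and the equivalence of $\cn\beta$ with ${\sim}(\beta\land\neg\beta)$. It then derives $\cn^j\alpha\leftrightarrow\cn^j\neg\alpha$ in the calculus for $1\leq j\leq k$, by induction, and verifies the restrictions on maximal non-trivial sets. Soundness is treated separately. Two further arguments with maximal sets lead to the Fixed Point Theorem \cite[Lemma 3, Theorem 28]{CO26}.

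The proof below uses no previous result about LFIs, no defined negation and no derived schema for $\neg$ or $\cn$. Maximal sets appear once, in the textbook argument for classical positive logic. After that, we check that the axioms of L$_n^k$ and the clauses of $\mathcal{R}_n^k$ impose the same conditions on a two-valued assignment, which gives soundness and completeness together. Only one step goes beyond unfolding definitions. It is supplied by Lemma~\ref{first}, which also proves the Fixed Point Theorem.

The general method is not new. Nmatrices were developed by Avron and Lev \cite{AL05}, and Avron \cite{Av07} translated axioms of LFIs one at a time into semantic conditions. Reading a truth value as the pair of classical values of $\alpha$ and $\neg\alpha$ is the idea of swap structures \cite[Chapter 6]{CC16}. Coniglio and Toledo \cite[Section 4]{CT20} pass from bivaluations to RNmatrices in this way. Caleiro and Marcelino \cite[Proposition 3.1, Example 4.1]{CM21} state that adding axioms amounts to discarding the valuations that refute them, and they apply this to a classical base with an unconstrained negation. Lemma~\ref{first} is a semantic counterpart of \cite[Proposition 3.5]{CFT24} and \cite[Theorem 26]{CO26}. The pair $T,t$ already occurs in the proof of \cite[Theorem 27]{CO26}, where it is reached through derivations in L$_n^k$. The saving here comes from reading it off the tables, for an arbitrary valuation and independently of $n$ and $k$.

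\section*{The Hierarchy L$_n^k$ and its RNmatrices}

Let $\Fm$ be the set of formulas built from denumerably many variables with $\land,\lor,\to,\neg,\cn$. We write $\alpha\leftrightarrow\beta$ for $(\alpha\to\beta)\land(\beta\to\alpha)$, and $\cn^j$ for $j$ iterations of $\cn$. Every calculus below has Modus Ponens (MP) as its only rule. Classical positive logic CPL$^+$ has the following axiom schemas over $\Fm$:
\[
\begin{array}{ll}
\text{(Ax1)} & \alpha\to(\beta\to\alpha)\\
\text{(Ax2)} & (\alpha\to(\beta\to\gamma))\to((\alpha\to\beta)\to(\alpha\to\gamma))\\
\text{(Ax3)--(Ax5)} & \alpha\to(\beta\to(\alpha\land\beta)),\quad (\alpha\land\beta)\to\alpha,\quad (\alpha\land\beta)\to\beta\\
\text{(Ax6)--(Ax7)} & \alpha\to(\alpha\lor\beta),\quad \beta\to(\alpha\lor\beta)\\
\text{(Ax8)} & (\alpha\to\gamma)\to((\beta\to\gamma)\to((\alpha\lor\beta)\to\gamma))\\
\text{(Ax9)} & (\alpha\to\beta)\lor\alpha.
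\end{array}
\]

\begin{definition}[{\cite[Definition 4]{CO26}}]
The logic mbCciw extends CPL$^+$ by
\[
\mathrm{(TND)}\ \ \alpha\lor\neg\alpha,\qquad
\mathrm{(bc1)}\ \ \cn\alpha\to(\alpha\to(\neg\alpha\to\beta)),\qquad
\mathrm{(ciw)}\ \ \cn\alpha\lor(\alpha\land\neg\alpha).
\]
For $n\geq0$, L$_n^0$ extends mbCciw by $\mathrm{(cc}^n)$ $\cn^{n+2}\alpha$. For $k\geq1$, L$_n^k$ extends L$_n^0$ by
\[
\mathrm{(dn)}\ \ \neg\neg\alpha\leftrightarrow\alpha,\qquad
\mathrm{(ip}^j)\ \ \neg\cn^j\neg\alpha\leftrightarrow\neg\cn^j\alpha\quad(1\leq j<k).
\]
\end{definition}

The truth values, or snapshots, are the pairs
\[
T=(1,0),\qquad t=(1,1),\qquad F=(0,1).
\]
The designated ones are those with first coordinate $1$, so $D=\{T,t\}$. On $\{0,1\}$, the symbols $\land,\lor,\to,\sim$ denote the Boolean operations.

\begin{definition}\label{matrices}
The Nmatrix $\mathcal{M}_0$ has the following multioperations, where $z$ ranges over snapshots and $\#\in\{\land,\lor,\to\}$:
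\[
x\mathbin{\#}y=\{z: z_1=x_1\mathbin{\#}y_1\},\qquad
\neg x=\{z:z_1=x_2\},\qquad
\cn x=\{z:z_1={\sim}(x_1\land x_2)\}.
\]
The Nmatrix $\mathcal{M}_1$ differs only in having $\neg x=\{(x_2,x_1)\}$. The set $\Val(\mathcal{M}_i)$ of valuations consists of the maps $\vartheta:\Fm\to\{T,t,F\}$ such that $\vartheta(\alpha\mathbin{\#}\beta)\in\vartheta(\alpha)\mathbin{\#}\vartheta(\beta)$, $\vartheta(\neg\alpha)\in\neg\vartheta(\alpha)$ and $\vartheta(\cn\alpha)\in\cn\vartheta(\alpha)$ for all $\alpha,\beta$.
\end{definition}

These are the usual Nmatrices for mbCciw \cite[p.~263]{CC16} and for Cbr $=$ mbCciw $+$ (dn) \cite[Definition 3.2]{CFT24}. Note that $\Val(\mathcal{M}_1)\subseteq\Val(\mathcal{M}_0)$. The unary connectives are displayed in Figure~\ref{tables}.

\begin{figure}[h]
\[
\begin{array}{|c|c|c|c|}
\hline
 & \neg\text{ in }\mathcal{M}_0 & \neg\text{ in }\mathcal{M}_1 & \cn\\ \hline
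T & \{F\} & \{F\} & \{T,t\}\\
t & \{T,t\} & \{t\} & \{F\}\\
F & \{T,t\} & \{T\} & \{T,t\}\\ \hline
\end{array}
\]
\caption{Negation and consistency.}\label{tables}
\end{figure}

\begin{definition}[\cite{CO26}]
Consider the following restrictions, each required for every $\alpha$:
\[
\begin{array}{ll}
(vCc^n) & \vartheta(\cn^n\alpha)\in\{T,F\}\ \text{ implies }\ \vartheta(\cn^{n+1}\alpha)=T;\\[1mm]
(vip^j) & \vartheta(\cn^j\alpha)=\vartheta(\cn^j\neg\alpha).
\end{array}
\]
Let $\mathcal{F}_n^0$ be the set of valuations over $\mathcal{M}_0$ satisfying $(vCc^n)$. For $k\geq1$, let $\mathcal{F}_n^k$ be the set of valuations over $\mathcal{M}_1$ satisfying $(vCc^n)$ and all $(vip^j)$ with $1\leq j<k$. The RNmatrix $\mathcal{R}_n^k$ is the respective Nmatrix together with $\mathcal{F}_n^k$. We write $\Gamma\vDash_{\mathcal{R}_n^k}\varphi$ if every $\vartheta\in\mathcal{F}_n^k$ with $\vartheta[\Gamma]\subseteq D$ has $\vartheta(\varphi)\in D$.
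\end{definition}

\section*{CPL$^+$: the classical part}

\begin{definition}
A \emph{Boolean assignment} is a map $b:\Fm\to\{0,1\}$, not identically $1$, such that $b(\alpha\mathbin{\#}\beta)=b(\alpha)\mathbin{\#}b(\beta)$ for $\#\in\{\land,\lor,\to\}$. It \emph{satisfies} a formula if it gives it the value $1$, and a schema if it satisfies all its instances.
\end{definition}

Thus $b$ treats the formulas $\neg\alpha$ and $\cn\alpha$ as atoms. The next lemma is the classical completeness theorem. We include its standard proof, by the Lindenbaum--\L o\'s construction.

\begin{lemma}\label{classical}
Let L be an axiomatic extension of CPL$^+$. Then $\Gamma\vdash_L\varphi$ iff every Boolean assignment that satisfies $\Gamma$ and the axioms of L satisfies $\varphi$.
\end{lemma}

\begin{proof}
($\Rightarrow$) MP preserves the value $1$.

($\Leftarrow$) Let $\Gamma\nvdash_L\varphi$. Since derivations are finite, Zorn's Lemma gives a maximal $\Delta\supseteq\Gamma$ with $\Delta\nvdash_L\varphi$. This set is closed under $\vdash_L$, so its characteristic function $b$ satisfies $\Gamma$ and the axioms, while $b(\varphi)=0$. By maximality and the deduction theorem, $\alpha\notin\Delta$ implies $\alpha\to\varphi\in\Delta$.

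The map $b$ respects $\land$ by (Ax3)--(Ax5). It respects $\lor$ by (Ax6)--(Ax8), since $\alpha\lor\beta\in\Delta$ with $\alpha,\beta\notin\Delta$ would give $\varphi\in\Delta$. Finally, $\alpha\to\beta\in\Delta$ when $\beta\in\Delta$, by (Ax1), and when $\alpha\notin\Delta$, by (Ax9) and the case of $\lor$. In the remaining case $\alpha\to\beta\notin\Delta$, by MP. Hence $b$ is a Boolean assignment.
\end{proof}

\section*{Cbr: the first disagreement}

The table for $\cn$ can be stated in one line. For every valuation $\vartheta$ over $\mathcal{M}_0$ or $\mathcal{M}_1$,
\begin{equation}\tag{$\ast$}\label{star}
\vartheta(\cn\beta)=F\quad\text{iff}\quad\vartheta(\beta)=t.
\end{equation}
This limits the way in which the iterated consistency statements about $\alpha$ and $\neg\alpha$ can come apart.

\begin{lemma}[First disagreement]\label{first}
Let $\vartheta\in\Val(\mathcal{M}_1)$ and $\alpha\in\Fm$. If $j\geq1$ is least such that $\vartheta(\cn^j\alpha)\neq\vartheta(\cn^j\neg\alpha)$, then one of these two values is $T$ and the other is $t$.
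\end{lemma}

\begin{proof}
The values of $\cn^{j-1}\alpha$ and $\cn^{j-1}\neg\alpha$ are both $t$ or both different from $t$: for $j=1$ by the table for $\neg$, and for $j>1$ by minimality. By \eqref{star}, the values of $\cn^j\alpha$ and $\cn^j\neg\alpha$ are both $F$ or both different from $F$. Being distinct, they are $T$ and $t$.
\end{proof}

\noindent\textbf{Example} The Nmatrix $\mathcal{M}_1$ allows the following values, with a first disagreement at $j=2$:
\[
\begin{array}{c|ccccc}
j & 0&1&2&3&4\\ \hline
\vartheta(\cn^jp) & T&T&t&F&T\\
\vartheta(\cn^j\neg p) & F&T&T&t&F
\end{array}
\]
The axiom (ip$^j$) compares second coordinates. It therefore detects the pair $t,T$ at $j=2$, but misses the pair $F,t$ at $j=3$. This is the reason for looking at the \emph{first} disagreement.

\section*{L$_n^k$: from axioms to restrictions}

For a Boolean assignment $b$, put
\[
\vartheta_b(\alpha)=(b(\alpha),b(\neg\alpha)).
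\]

\begin{lemma}\label{dictionary}
Let $n,k\geq0$. A Boolean assignment $b$ satisfies the axioms of L$_n^k$ iff $\vartheta_b\in\mathcal{F}_n^k$.
\end{lemma}

\begin{proof}
Write $\vartheta=\vartheta_b$. The axioms of CPL$^+$ are tautologies, so $b$ satisfies them. We take the other axioms in four groups, assuming at each step that the earlier groups are satisfied. For $k=0$ only the first two steps are needed.

\smallskip
(1) \emph{$b$ satisfies} (TND), (bc1) \emph{and} (ciw) \emph{iff $\vartheta\in\Val(\mathcal{M}_0)$.} Axiom (TND) says that $\vartheta$ avoids $(0,0)$, that is, its values are snapshots. Axiom (ciw) says that $b(\cn\alpha)=1$ whenever $b(\alpha)\land b(\neg\alpha)=0$. Since $b(\beta)=0$ for some $\beta$, (bc1) says that $b(\cn\alpha)=0$ whenever $b(\alpha)\land b(\neg\alpha)=1$. These last two conditions make up the clause for $\cn$ in Definition~\ref{matrices}. The other clauses of $\mathcal{M}_0$ hold by the definition of $\vartheta_b$.

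\smallskip
(2) \emph{$b$ satisfies} (cc$^n$) \emph{iff $\vartheta$ satisfies $(vCc^n)$.} The axiom says that $\vartheta(\cn^{n+2}\alpha)\neq F$. By \eqref{star}, this is equivalent to
\begin{equation}\tag{$\ast\ast$}\label{not}
\vartheta(\cn^{n+1}\alpha)\neq t\quad\text{for every }\alpha.
\end{equation}
By \eqref{star} again, $(vCc^n)$ says that $\vartheta(\cn^{n+1}\alpha)$ is $T$ whenever it is not $F$. This is also \eqref{not}.

\smallskip
(3) \emph{$b$ satisfies} (dn) \emph{iff $\vartheta\in\Val(\mathcal{M}_1)$.} As $\vartheta(\neg\alpha)=(b(\neg\alpha),b(\neg\neg\alpha))$, both conditions say that $b(\neg\neg\alpha)=b(\alpha)$ for every $\alpha$.

\smallskip
(4) \emph{$b$ satisfies} (ip$^j$) \emph{for all $1\leq j<k$ iff $\vartheta$ satisfies $(vip^j)$ for all $1\leq j<k$.} Axiom (ip$^j$) says that $\vartheta(\cn^j\alpha)$ and $\vartheta(\cn^j\neg\alpha)$ have the same second coordinate, so it follows from $(vip^j)$. Conversely, suppose that some $(vip^j)$ with $1\leq j<k$ fails, and take $j$ least. By Lemma~\ref{first}, the two values involved are $T$ and $t$. Their second coordinates differ, so (ip$^j$) fails.
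\end{proof}

\begin{theorem}[Soundness and Completeness]\label{main}
For all $n,k\geq0$ and all $\Gamma\cup\{\varphi\}\subseteq\Fm$,
\[
\Gamma\vdash_{L_n^k}\varphi\quad\text{iff}\quad\Gamma\vDash_{\mathcal{R}_n^k}\varphi.
\]
\end{theorem}

\begin{proof}
Given $\vartheta\in\Val(\mathcal{M}_0)$, let $b(\alpha)$ be the first coordinate of $\vartheta(\alpha)$. By Definition~\ref{matrices}, $b$ respects $\land,\lor,\to$ and vanishes on one of $p,\neg p,\cn p$, so it is a Boolean assignment. By the clause for $\neg$, $\vartheta=\vartheta_b$. Lemma~\ref{dictionary} therefore gives
\[
\mathcal{F}_n^k=\{\vartheta_b\ :\ b\text{ is a Boolean assignment satisfying the axioms of L}_n^k\}.
\]
Since $\vartheta_b(\alpha)\in D$ iff $b(\alpha)=1$, the result follows from Lemma~\ref{classical}.
\end{proof}

\section*{L$_n^{n+1}$: the last level}

The proof of the main theorem is now finished, and we turn to two consequences. A first disagreement needs the value $t$, which \eqref{not} excludes beyond depth $n$. This gives \cite[Theorem 28]{CO26} at once.

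\begin{theorem}[Fixed Point Theorem]\label{fixed}
If $n\geq0$ and $m\geq n+1$, then L$_n^m$ and L$_n^{n+1}$ have the same consequence relation.
\end{theorem}

\begin{proof}
Let $\vartheta\in\mathcal{F}_n^{n+1}$, and suppose that $j\geq1$ is least such that $(vip^j)$ fails. Then $j\geq n+1$, and by Lemma~\ref{first} some formula $\cn^j\beta$ has value $t$. This contradicts \eqref{not}. Hence $\mathcal{F}_n^{n+1}=\mathcal{F}_n^m$, and Theorem~\ref{main} applies.
\end{proof}

The next result shows that the bound $n+1$ is exact.

\begin{theorem}[Strictness]
If $0\leq k\leq n$, then some axiom of L$_n^{k+1}$ is not a theorem of L$_n^k$.
\end{theorem}

\begin{proof}
It suffices to find $\vartheta\in\mathcal{F}_n^k\setminus\mathcal{F}_n^{k+1}$. Indeed, such a valuation designates every theorem of L$_n^k$ by Theorem~\ref{main}, and refutes an axiom of L$_n^{k+1}$ by Lemma~\ref{dictionary}. Fix a variable $p$.

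Let $k=0$. Every entry in the tables of $\mathcal{M}_0$ contains $T$ or $F$, so some $\vartheta\in\Val(\mathcal{M}_0)$ takes the value $t$ at $p$ and nowhere else. It satisfies \eqref{not}, and it is not in $\Val(\mathcal{M}_1)$ because $\vartheta(\neg p)\neq t$.

Let $1\leq k\leq n$. Let $S$ be the set of formulas $w\cn p$, where $w$ is a string over $\{\neg,\cn\}$ with exactly $k-1$ occurrences of $\cn$. Then $\neg\beta\in S$ iff $\beta\in S$, while $\beta$ and $\cn\beta$ are never both in $S$. Define $\vartheta\in\Val(\mathcal{M}_1)$ by recursion. Give the variables the value $T$, and whenever the tables offer a choice between $T$ and $t$, choose $t$ iff the formula is in $S$. By induction, the two properties of $S$ show that $\vartheta$ takes the value $t$ exactly on $S$.

Since $k\leq n$, condition \eqref{not} holds. For $1\leq j<k$, each of $\cn^j\beta\in S$ and $\cn^j\neg\beta\in S$ is equivalent to $\beta=u\cn p$ for a string $u$ over $\{\neg,\cn\}$ with exactly $k-1-j$ occurrences of $\cn$. By Lemma~\ref{first}, there is thus no first disagreement below $k$, and $\vartheta\in\mathcal{F}_n^k$. However, $\cn^kp\in S$ and $\cn^k\neg p\notin S$, so $(vip^k)$ fails.
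\end{proof}

The two indices of the hierarchy thus act on the same event. Over Cbr, the consistency statements about $\alpha$ and $\neg\alpha$ can first come apart only through the pair $T,t$. The axioms (ip$^j$) exclude this pair at the depths $1\leq j<k$, and (cc$^n$) excludes it at the depths $j>n$. Raising $k\geq1$ strengthens the logic exactly as long as some depth remains between these two ranges.

\end{document}
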